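# Integral Inverse Optimization Problems with Fractional Original Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In an integral inverse optimization problem, a leader adds integers to the weights of a follower's objective so that a required solution becomes optimal, and minimizes the $\ell_1$-norm of this change. Ley and Merkert showed that the problem is solvable in polynomial time for spanning trees, assignments, shortest paths, min cuts and totally unimodular linear programs, provided that the original weights are integral.

We determine how far this result extends to original weights that are multiples of $1/q$. The spanning tree problem remains polynomial. The assignment, directed shortest path and directed min cut problems have $q$-approximation algorithms, and for every fixed $q\ge 2$ this factor is best possible. For min cut, where capacities must remain non-negative, the lower bound holds unless $\mathcal{NP}=\mathcal{ZPP}$. For assignment and shortest path, it assumes the Unique Games Conjecture and $\mathcal P\neq\mathcal{NP}$. For totally unimodular linear programs with $n$ variables, we give an $n^2$-approximation and show that a factor of $n^{2-\varepsilon}$ is $\mathcal{NP}$-hard to achieve already for half-integral weights.

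## 1 Introduction

Inverse optimization seeks the smallest change of an objective function under which a given solution is optimal. If changes come in whole units, it matters whether the original weights are whole numbers of the same unit. They need not be: costs may be known in cents while tolls are set in euros. We study the effect of this mismatch on problems that are otherwise easy.

Formally, we are given a feasible set $Y\subseteq\mathbb R^n$, a required solution $y^0\in Y$ and original weights $d\in\mathbb Q^n$. The integral inverse problem is

$$\mathrm{OPT}=\min\Big\{\|w\|_1 \;:\; y^0\in\operatorname*{arg\,min}_{y\in Y}\,(d+w)^\top y,\ w\in\mathbb Z^n\Big\}.$$

We call $d$ *$1/q$-integral* if $qd\in\mathbb Z^n$ for the positive integer $q$. After scaling, this is the problem with integral weights and modifications in steps of $q$.

Continuous inverse linear programs (LPs) and network flow problems are solvable in polynomial time [AO01, AO02]. Ley and Merkert [LM26, Theorem 3.9] obtain the same for the integral inverse min spanning tree, assignment, shortest path and min cut problems, and for LPs with a totally unimodular (TU) matrix. They assume that $d$ is integral, and point out that integral inverse problems are sensitive to the scaling of $d$. Frank and Murota [FM22, Section 6] treat integral inverse problems over box-TDI polyhedra, again with integral original weights. Ahmadian et al. [ABSS18] approximate problems in which an integral weight vector must make given solutions uniquely optimal. We are not aware of earlier approximability results for integral modifications of fractional weights.

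We settle the approximation factor for each of the five problems in the theorem of Ley and Merkert. In the following table, $q\ge2$ and $\varepsilon>0$ are arbitrary constants.

| Lower-level problem | Polynomial-time factor | Factor ruled out | Assumption |
|---|---|---|---|
| Min spanning tree | $1$ (all rational $d$) | none | none |
| Assignment | $q$ | $q-\varepsilon$ | UGC, $\mathcal P\ne\mathcal{NP}$ |
| Directed shortest path | $q$ | $q-\varepsilon$ | UGC, $\mathcal P\ne\mathcal{NP}$ |
| Directed min cut | $q$ | $q-\varepsilon$ | $\mathcal{NP}\ne\mathcal{ZPP}$ |
| LP with TU matrix | $n^2$ (all rational $d$) | $n^{2-\varepsilon}$ (for $q=2$) | $\mathcal P\ne\mathcal{NP}$ |

Here UGC is the Unique Games Conjecture [Kho02]. A proof of it has been announced [OAI26], but we keep it as an explicit assumption. The assignment and shortest path versions are $\mathcal{NP}$-hard for every $q\geq 2$ without it.

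The lower bounds for assignment and shortest path follow by exact reductions from a theorem of Svensson [Sve13]. Lee [Lee17] proved related bounds for length-bounded cuts.

Our main technical result is the lower bound for min cut. Its network is a many-layered version of the label cover construction for capacitated network design in [CCKK15], see also [EKS05]. That construction uses large capacities, whereas one modification gives us only $q$ units of flow. We therefore sparsify a 2-to-1 game at random. Random sparsification is a standard tool [Tre01, LMa24], usually analysed by a union bound over all labelings. This is too expensive here, since the degree is fixed and the alphabet may be huge compared to the inverse soundness. We instead reconstruct the relevant labels from a few seeds. As a by-product, we obtain the exact approximation threshold of directed fixed-cost flow with bounded capacities.

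Section 2 contains the algorithms and Section 3 the matching lower bounds.

## 2 Algorithms

We use the usual LP models, on which the results of [LM26] also rest. Graphs for paths and cuts are directed and may have parallel arcs. Write $c=d+w$.

* An $s$-$t$-path $P$ is optimal if there is a potential $\pi$ with $\pi_v-\pi_u\le c_{uv}$ on all arcs and equality on $P$. Equivalently, there is no negative cycle and $P$ is a shortest path.
* An $s$-$t$-cut $\delta^+(S)$ is optimal if $c\ge0$ and the cut has minimum capacity. We assume $d\ge 0$. With a negative capacity, the min cut LP is unbounded.

We repeatedly use that a solvable LP with a TU matrix and a $1/q$-integral right-hand side has a $1/q$-integral optimal solution, which can be found in polynomial time [Sch86].

### 2.1 Inverse Problems That Remain Polynomial

For spanning trees, each optimality condition compares only two weights. Its right-hand side can thus be rounded without loss.

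**Proposition 2.1.** *The integral inverse min spanning tree problem is solvable in polynomial time for all $d\in\mathbb Q^n$.*

*Proof.* The required tree is optimal if and only if $d_e+w_e\le d_f+w_f$ for every non-tree edge $f$ and every tree edge $e$ on its fundamental cycle. For integral $w$, this is equivalent to $w_f-w_e\ge\lceil d_e-d_f\rceil$. Substituting $w=w^+-w^-$ with $w^+,w^-\ge0$ gives an LP with a TU matrix and an integral right-hand side. □

### 2.2 Inverse Problems That Can Be Approximated

Suppose that $Y\subseteq\{0,1\}^n$ and that $y^0$ is optimal for $c$. Let $c'$ arise by decreasing weights of elements used by $y^0$ and increasing other weights. Then $y^0$ is optimal for $c'$, as $(c'-c)^\top(y-y^0)\ge0$ for all $y\in Y$. We call this *monotonicity*. In particular, modifications in the opposite directions can be reset to zero.

Monotonicity allows us to round a continuous solution for assignments. For cuts and paths, this rounding might create a negative capacity or cycle, so we need stronger relaxations.

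**Theorem 2.2.** *For $1/q$-integral $d$, the integral inverse assignment, min cut and shortest path problems have polynomial-time $q$-approximation algorithms. For min cut, the algorithm also detects infeasibility.*

*Proof.* In all three cases, we use that $\lceil x\rceil\le qx$ for $1/q$-integral $x\ge0$.

*Assignment.* Applying [LM26, Corollary 2.5 and Theorem 3.9] to $qd$ gives a $1/q$-integral optimal solution of the continuous problem. By monotonicity, it is non-positive on the required edges and non-negative elsewhere, and it remains feasible when rounded away from zero.

*Min cut.* The cut $\delta^+(S)$ is minimum if and only if some feasible $s$-$t$-flow saturates it and vanishes on $\delta^-(S)$. Minimize $\sum_e x_e$ over all $x\ge0$ and all $s$-$t$-flows $f\ge0$ that vanish on $\delta^-(S)$ and satisfy

$$f_e+x_e=d_e,\quad x_e\le\lfloor d_e\rfloor\quad(e\in\delta^+(S)),\qquad f_e-x_e\le d_e\quad(e\notin\delta^+(S)).$$

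By monotonicity, this LP is a relaxation of the integral inverse problem. Its matrix arises from an incidence matrix by appending signed unit rows and columns, so it is TU. If the LP is feasible, take a $1/q$-integral optimum. Decrease each cut arc by $\lceil x_e\rceil$ and increase each other arc by $\lceil x_e\rceil$. All capacities remain non-negative, and the cut is minimum by monotonicity.

*Shortest path.* For a potential $\pi$, let

$$\Phi(\pi)=\sum_{uv\in P}|\pi_v-\pi_u-d_{uv}|+\sum_{uv\notin P}\max\{0,\pi_v-\pi_u-d_{uv}\}.$$

For $z\in\mathbb Z^{V(P)}$, let $\Psi(z)$ be the minimum of $\Phi(\pi)$ subject to $\pi_v=d(P[s,v])+z_v$ for all $v\in V(P)$. This is an LP with a TU matrix and $1/q$-integral data. Every feasible integral $w$ has a certifying potential with $\pi_s=0$, and this potential satisfies $\Phi(\pi)\le\|w\|_1$. Hence $\min\Psi\le\mathrm{OPT}$.

Conversely, given $z$, take a $1/q$-integral $\pi$ attaining $\Psi(z)$. Set $w_{uv}=z_v-z_u$ on $P$ and $w_{uv}=\max\{0,\lceil\pi_v-\pi_u-d_{uv}\rceil\}$ elsewhere. Then $w$ is feasible and $\|w\|_1\le q\Psi(z)$.

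It remains to minimize $\Psi$. As a sum of convex functions of differences, $\Phi$ is submodular with respect to the componentwise maximum and minimum. Taking the maximum and minimum of two optimal potentials shows that $\Psi$ is submodular as well. Since also $\Psi(z+\mathbf 1)=\Psi(z)$, the function $\Psi$ is L-convex. We may restrict its domain by $|z_u-z_v|\le\lceil\Psi(0)\rceil$ for all $u,v$, which preserves both L-convexity and the minimum. An L-convex function can be minimized with a number of evaluations and operations polynomial in the dimension and the encoding length of such a bound [Mur03, Section 10.3]. □

For general TU matrices, monotonicity is not available and the guarantee is much weaker.

**Proposition 2.3.** *Let $A\in\{0,\pm1\}^{m\times n}$, let $y^0$ be a vertex of $Y=\{y:Ay\ge b\}$ and let $d\in\mathbb Q^n$. Then the integral inverse LP has a polynomial-time $n^2$-approximation algorithm.*

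*Proof.* The weights for which $y^0$ is optimal form the cone $C$ generated by the rows of $A$ that are tight at $y^0$. Let $A_0$ consist of $n$ linearly independent tight rows. Compute a continuous optimum $w^*$, solve $A_0^\top\mu=-w^*$, and return

$$w=-A_0^\top\lfloor\mu\rfloor=w^*+A_0^\top(\mu-\lfloor\mu\rfloor).$$

This vector is integral, $d+w\in C$, and $\|w\|_1<\|w^*\|_1+n^2$. If $w^*=0$, then $w=0$. Otherwise $\mathrm{OPT}\ge1$, so $\|w\|_1\le\mathrm{OPT}+n^2-1\le n^2\,\mathrm{OPT}$. □

## 3 Complexity

### 3.1 Integral Inverse Assignment and Shortest Path

For an acyclic digraph $H$, let $\tau_k(H)$ be the minimum size of a vertex set that meets every directed path on $k$ vertices. In particular, $\tau_2(H)$ is the vertex cover number of the underlying graph.

**Theorem 3.1** ([Sve13, Theorem 1.1])**.** *Assuming the UGC, for every $k\ge2$ and $\varepsilon>0$ it is $\mathcal{NP}$-hard to approximate $\tau_k$ within $k-\varepsilon$.*

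**Lemma 3.2.** *Let $2\le k\le q$. From an acyclic digraph $H$, one can construct in polynomial time an integral inverse assignment instance and an integral inverse shortest path instance, both with non-negative $1/q$-integral weights and $\mathrm{OPT}=\tau_k(H)$.*

*Proof.* Let the vertices of $H$ be $1,\dots,m$ in topological order, where we may assume $m\ge k$. Let $X^*$ attain $\tau_k(H)$. Every path $Q$ of $H$ on $j$ vertices satisfies

$$|X^*\cap Q|\ \ge\ \lfloor j/k\rfloor\ \ge\ (j-k+1)/q. \tag{1}$$

*Assignment.* The required solution is the identity permutation of $[m]$. Set $d_{uu}=0$, set $d_{uv}=-1/q$ if $uv$ is an arc of $H$, and set $d_{uv}=(k-2)/q$ otherwise. Adding $1$ to all entries makes them non-negative without changing the problem.

Decrease $d_{uu}$ by one for each $u\in X^*$, and consider a non-trivial cycle of a permutation. As $H$ is acyclic, the cycle splits into paths of $H$, each followed by one pair that is not an arc. Compared to the identity, the rows of such a path $Q$ on $j$ vertices have additional weight

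$$-\frac{j-1}{q}+\frac{k-2}{q}+|X^*\cap Q|,$$

which is non-negative by (1). Thus $\mathrm{OPT}\le\tau_k(H)$.

Conversely, let $w$ be feasible and let $X$ be the set of rows with a modified entry, so $|X|\le\|w\|_1$. If a path on $k$ vertices avoided $X$, the cyclic shift along it would be cheaper than the identity by $1/q$. Hence $|X|\ge\tau_k(H)$.

*Shortest path.* Take nodes $s,t$ and $v^-,v^+$ for $v\in[m]$, with the following arcs.

| Arc | $(s,v^-)$ | $(v^-,v^+)$ | $(u^+,v^-)$ for $uv\in E(H)$ | $(v^+,t)$ |
|---|---|---|---|---|
| Weight | $v/q$ | $0$ | $(v-u-1)/q$ | $(m+1-v)/q$ |

We say that these arcs *belong to* $v$. A path of $H$ on $j$ vertices corresponds to an $s$-$t$-path of weight $(m+2-j)/q$. The required path $P$ has new inner nodes and consists of $m+3-k$ arcs of weight $1/q$. For each arc of $P$, add $m$ parallel reverse arcs of weight $0$.

Increase $(v^-,v^+)$ by one for each $v\in X^*$. All weights are non-negative, and every simple $s$-$t$-path other than $P$ corresponds to a path of $H$. By (1), $P$ is a shortest path.

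Conversely, let $w$ be feasible. Since $\tau_k(H)\le m$, we may assume $\|w\|_1<m$. No arc of $P$ is decreased, as it would form a negative cycle with an unmodified reverse arc. Let $X$ be the set of vertices to which a modified arc belongs. A path on $k$ vertices avoiding $X$ would give an $s$-$t$-path shorter than $P$. Hence $\|w\|_1\ge|X|\ge\tau_k(H)$. □

Applying the lemma with $k=2$ and with $k=q$ gives the following result.

**Theorem 3.3.** *For every fixed $q\ge2$, the integral inverse assignment and shortest path problems with non-negative $1/q$-integral weights are $\mathcal{NP}$-hard. Assuming the UGC, they are $\mathcal{NP}$-hard to approximate within $q-\varepsilon$ for every $\varepsilon>0$.*

The co$\mathcal{NP}$ membership stated in [LM26, Theorem 3.6] has no integrality assumption on $d$. In that generality, it conflicts with Theorem 3.3 unless $\mathcal{NP}=\mathrm{co}\mathcal{NP}$. Its certificate for $\mathrm{OPT}>\gamma$ is a hyperplane that strictly separates $\{d+w: w\in\mathbb Z^n,\|w\|_1\le\gamma\}$ from the normal cone. For integral $\gamma$, the convex hull of this set is the whole norm ball. The hyperplane therefore exists only if the continuous optimum also exceeds $\gamma$. We do not use that theorem.

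### 3.2 Integral Inverse Min Cut

We construct networks in which every modification opens a gate for $q$ units of flow. In a YES-instance, almost all open gates can be used to capacity. In a NO-instance, the flow paths form almost a forest, so that each gate serves hardly more than one unit on average.

A *2-to-1 game* is a bipartite multigraph on a set $U$ of variables, with an alphabet $\Sigma_u$ for each $u\in U$. Each edge $uv$, with $u$ on the left, carries a map $\varphi:\Sigma_u\to\Sigma_v$ under which every label has at most two preimages. A labeling $\sigma$ satisfies the edge if $\varphi(\sigma(u))=\sigma(v)$. The *value* of the game is the largest fraction of edges satisfied by one labeling.

**Theorem 3.4** ([KMS17, DKK+18a, DKK+18b, KMS23]; see [KM26, Section 2.1] for the unweighted form)**.** *For every $\eta>0$ there is an $R$ such that, for 2-to-1 games with alphabets of size at most $R$, it is $\mathcal{NP}$-hard to distinguish value at least $1-\eta$ from value at most $\eta$.*

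We remove isolated variables and replace each edge by two directed *constraints*, one in each direction. Every variable $u$ then has the same in-degree and out-degree $D_u$, and there are $N=\sum_u D_u$ constraints. By duplicating all edges, we can make $\min_u D_u$ exceed any given constant without changing the value.

The satisfying pairs of a constraint are partitioned into *blocks* $I\times J$ with $|I|,|J|\le2$. The sets $I$ of different blocks are disjoint, and so are the sets $J$. We fix an order on each of these sets.

The first lemma is the usual passage from labelings to lists.

**Lemma 3.5.** *Let the game have value at most $\eta$. For $u\in U$ and $x\in[D_u]$, let $\Lambda(u,x),\Lambda'(u,x)\subseteq\Sigma_u$ have size at most $L$. For a constraint $e=(u,v)$, let $\rho_e$ be the fraction of pairs $(x,x')\in[D_u]\times[D_v]$ for which $\Lambda(u,x)\times\Lambda'(v,x')$ contains a pair satisfying $e$. Then $\sum_e\rho_e\le L^2\eta N$.*

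*Proof.* Choose $\sigma(u)$ by drawing a uniform $x$ and then a uniform label from $\Lambda(u,x)$, or any label if the list is empty. Independently, choose $\sigma'$ from $\Lambda'$ in the same way. The pair $(\sigma(u),\sigma'(v))$ satisfies $e$ with probability at least $\rho_e/L^2$.

On the other hand, $\sigma$ on the left and $\sigma'$ on the right form a labeling of the game. Hence at most $\eta N/2$ constraints directed from left to right are satisfied. The same holds for the other direction. □

**Definition 3.6.** Let $q,r,L$ be positive integers.

* The random *base graph* $B$ has layers $0,\dots,r$. Each layer contains $D_u$ copies of every variable $u$, and thus $N$ vertices. For every $i\in[r]$, $h\in[q]$ and constraint $e=(u,v)$, there is an arc $(i,h,e)$ from a copy of $u$ in layer $i-1$ to a copy of $v$ in layer $i$. For fixed $i,h,u$, the $D_u$ tails at $u$ are assigned to the $D_u$ copies by a uniformly random bijection, and likewise the $D_u$ heads at $u$. All these bijections are independent.
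* The *label graph* $G$ has a vertex $(b,a)$ *above* $b$ for every base vertex $b$ and every label $a$ of its variable. For every base arc $g=(b,b')$ and every pair $(a,a')$ satisfying its constraint, $G$ has an arc from $(b,a)$ to $(b',a')$ *above* $g$.
* A subgraph $H$ of $G$ is *thin* if (i) it has at most $L$ vertices above each base vertex, and (ii) its arcs above the same base arc are pairwise vertex-disjoint.

For fixed $i$ and $h$, the arcs $(i,h,e)$ form a perfect matching between two layers. In total, $B$ has $T=qrN$ arcs. A thin subgraph has at most $L$ arcs above each of them.

The central step is that thin subgraphs have few cycles. It is essential that the required soundness $\eta_0$ does not depend on $R$.

**Lemma 3.7.** *For all $q,r,L$ there is an $\eta_0>0$ such that for every $R$ there is a $D$ with the following property. If the game has value at most $\eta_0$, alphabets of size at most $R$ and $\min_uD_u\ge D$, then with probability at least $1/2$ every thin subgraph $H$ satisfies*

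$$|E(H)|\le|V(H)|+N.$$

*Proof.* Cycles, walks and components refer to the underlying undirected multigraphs. Let $K=\max\{2,\lceil\log_2R\rceil\}$. Fix an order $g_1,\dots,g_T$ of the triples $(i,h,e)$ before the bijections are drawn.

*Step 1: There are few short cycles.* Call a base arc *bad* if it lies on a cycle of length at most $K$. A random bijection of a $D_u$-element set takes prescribed values at $j$ given points with probability at most

$$\frac{1}{D_u(D_u-1)\cdots(D_u-j+1)}\le (D_u!)^{-j/D_u}\le(3/D_u)^j.$$

We enumerate the possible cycles of length $\ell$ through a fixed arc, starting at its head. The current arc end determines a layer and a variable $u$. There are $D_u$ choices for the copy of $u$ and at most $2qD_u$ choices for the next arc end. The two prescribed ends contribute a factor $(3/D_u)^2$ to the probability bound. Each of the first $\ell-1$ vertices thus contributes at most $18q$ in total. At the last vertex, the next arc end is fixed, and the contribution is at most $9/D$.

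Hence an arc is bad with probability at most $K(18q)^K/D$. Choose $D=8qrLK(18q)^K$. By Markov's inequality, with probability at least $3/4$ there are at most $N/(2L)$ bad arcs.

*Step 2: A dense thin subgraph has many critical indices.* Suppose that there are at most $N/(2L)$ bad arcs and that a thin $H$ violates the claim. Delete from $H$ all arcs above bad arcs. Afterwards, $|E(H)|>|V(H)|+N/2$.

Let $H_j$ consist of all vertices of $H$ and its arcs above $g_1,\dots,g_j$. A component is *large* if it has at least $K$ vertices, and *small* otherwise. Call $j$ *critical* if some arc of $H$ above $g_j$ has both ends in large components of $H_{j-1}$, possibly the same one.

If $g_j$ is not bad, a small component of $H_{j-1}$ contains at most one vertex above the two ends of $g_j$. Otherwise, two such vertices are joined by a path with fewer than $K$ arcs. By (ii), this path projects to a walk in $B$ whose consecutive arcs are distinct. The walk does not use $g_j$, and it is either closed or becomes closed by appending $g_j$. The closed walk contains a cycle of length at most $K$, although none of its arcs is bad. This is a contradiction.

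Together with (ii), this shows that each small component of $H_{j-1}$ meets at most one end of one new arc. If $j$ is not critical, every new arc is therefore a bridge of $H_j$, and the dimension of the cycle space does not change. At a critical index, this dimension grows by at most $L$. It starts at zero and ends above $N/2$. Consequently, more than $N/(2L)$ indices are critical.

*Step 3: Large components have a short description.* A *slot* is a pair in $V(B)\times[L]$. There are $Z=(r+1)NL$ slots. A *record* consists of

* at most $Z/K$ slots, called *seeds*, each with a label of its variable, and
* for each $j\in[T]$, a set of *links* $(\ell,\ell',\alpha,\alpha')\in[L]^2\times\{1,2\}^2$.

The set of records does not depend on the random choices. Since $R^{1/K}\le 2$, its size is at most

$$2^ZR^{Z/K}\,2^{4L^2T}\le4^Z\,2^{4L^2T}. \tag{2}$$

Given a record and any assignment of the arc ends to copies of their variables, we *decode* as follows. Initially, only the seeds are labeled. In round $j$, the ends $b,b'$ of $g_j$ are revealed. From then on, each link $(\ell,\ell',\alpha,\alpha')$ of $g_j$ joins the slots $(b,\ell)$ and $(b',\ell')$.

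A link passes on labels by the following rule. If its tail slot has a label in $I$ for a block $I\times J$ of its constraint, and its head slot is unlabeled, then the head slot receives the $\alpha'$-th element of $J$, provided this exists. Symmetrically, a head label in $J$ gives the $\alpha$-th element of $I$ to an unlabeled tail slot. In round $j$, we apply this rule to the links of $g_1,\dots,g_j$ in a fixed order until nothing changes.

Let $\Lambda_j(b)$ be the set of labels in the slots of $b$ after round $j$. These sets have size at most $L$ and only grow with $j$. They depend only on the record and the ends of $g_1,\dots,g_j$. Round $j$, with $g_j=(b,b')$, is a *hit* if $\Lambda_{j-1}(b)\times\Lambda_{j-1}(b')$ contains a pair satisfying the constraint of $g_j$.

The subgraph $H$ from Step 2 yields a record. Put its vertices into distinct slots of their base vertices. Represent each arc by the link giving its two slots and the positions of its two labels in their block. To choose the seeds, insert the arcs of $H$ one at a time, following the order of the base arcs. Whenever two small components merge into a large one, make one of its vertices a seed with its true label. The large components created in this way are pairwise disjoint, so there are at most $Z/K$ seeds.

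Every large component of every $H_j$ contains a seed. By induction, decoding this record assigns only true labels, and after round $j$ it has labeled all large components of $H_j$. Thus every critical index is a hit.

*Step 4: No record has many hits.* Fix a record. First suppose that all arc ends choose their copies uniformly and independently. Let $X_j$ indicate a hit in round $j$, and let $p_j$ be its conditional expectation given the ends of $g_1,\dots,g_{j-1}$.

The value $p_j$ is the fraction of possible pairs of ends of $g_j$ whose lists $\Lambda_{j-1}$ contain a satisfying pair. Replacing $\Lambda_{j-1}$ by $\Lambda_T$ can only increase this fraction. Apply Lemma 3.5 to the final lists, once for each of the $qr$ pairs $(i,h)$. For every outcome, this gives

$$\sum_{j=1}^T p_j\le qrL^2\eta_0N.$$

The products $\prod_{i\le j}(1+X_i/\eta_0)\exp(-p_i/\eta_0)$ form a supermartingale starting at $1$, because $1+x\le\exp(x)$. By Markov's inequality,

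$$\Pr\Big[\sum_j X_j\ge \frac N{2L}\Big]\le\exp(qrL^2N)\,\eta_0^{N/(2L)}.$$

The distribution of $B$ arises from the independent one by conditioning on all assignments being bijections. This event has probability $\prod_u(D_u!/D_u^{D_u})^{2qr}\ge\exp(-2qrN)$. By (2), the probability that some record has at least $N/(2L)$ hits in $B$ is therefore at most $\big(C\eta_0^{1/(2L)}\big)^N$, where

$$C=4^{(r+1)L}\,2^{4qrL^2}\exp\big(qr(L^2+2)\big).$$

Choose $\eta_0=(4C)^{-2L}$, which depends only on $q,r,L$. The probability is then at most $1/4$.

With probability at least $1/2$, there are thus at most $N/(2L)$ bad arcs and every record has fewer than $N/(2L)$ hits. By Steps 2 and 3, no thin subgraph then violates the claim. □

We can now prove the main result.

**Theorem 3.8.** *Let $q\ge2$ and $\varepsilon>0$ be fixed. Unless $\mathcal{NP}=\mathcal{ZPP}$, the integral inverse min cut problem has no polynomial-time $(q-\varepsilon)$-approximation, even on acyclic digraphs with original capacities in $\{0,1/q,1\}$.*

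*Proof.* Choose $r\ge2$ with $\varepsilon(r+1)>2q+1$ and let $L=q^{r+1}$. Take $\eta_0$ from Lemma 3.7 and let $\eta=\min\{\eta_0,1/r^2\}$. Then take $R$ from Theorem 3.4 and $D$ from Lemma 3.7. Given a game, duplicate its edges so that $\min_u D_u\ge D$, and draw $B$. Let $F=qN-\lfloor qN/r\rfloor$.

A *rigid arc* is a directed path of $qrN$ arcs, each with the stated capacity. The network has a source $s$, a sink $t$, a node $t'$ and the following parts.

1. For each vertex $p$ of $G$, there is a *gate* $(p^-,p^+)$ of capacity $0$.
2. For each base vertex $b$ in layer $0$, there is a rigid arc $(s,b)$ of capacity $1$. Arcs of capacity $1$ lead from $b$ to all nodes $(b,a)^-$.
3. For each base arc $(b,b')$ and each block $I\times J$ of its constraint, there is a new rigid arc of capacity $1/q$. Arcs of capacity $1$ lead from $(b,a)^+$ to its start for $a\in I$, and from its end to $(b',a')^-$ for $a'\in J$.
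4. For each vertex $p$ of $G$ in layer $r$, there is an arc $(p^+,t')$ of capacity $1$.
5. There are $F$ parallel arcs $(t',t)$ of capacity $1/q$. They form the required cut.

The network is acyclic and has polynomial size.

*YES-instances.* Let $\sigma$ satisfy at least a $1-\eta$ fraction of the edges. For each base vertex $b$ with variable $u$, increase the gate of $(b,\sigma(u))$ by one. This costs $(r+1)N$.

For each $h\in[q]$, the arcs $(i,h,e)$ form $N$ vertex-disjoint paths through all layers of $B$. Together, these are $qN$ arc-disjoint paths, with $q$ paths through each vertex. At most $\eta qrN\le qN/r$ base arcs have a constraint violated by $\sigma$, so at least $F$ paths avoid them. Send $1/q$ along each of $F$ such paths, using the labels of $\sigma$. This flow is feasible and saturates the required cut. Hence $\mathrm{OPT}\le(r+1)N$ for every outcome of $B$.

*NO-instances.* Suppose that the conclusion of Lemma 3.7 holds. Let $w$ be feasible with $\|w\|_1<qrN$. No arc of the required cut is decreased, since $1/q-1<0$. The modified network therefore admits a flow of value $F/q$. As all capacities are $1/q$-integral, we can choose this flow as a sum of $F$ path flows of value $1/q$. Every rigid arc contains an unmodified arc and so carries at most its original capacity.

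Each flow path corresponds to a path of $G$ from layer $0$ to layer $r$. Let $H$ be the union of these paths. Each block of each base arc is used by at most one of them. Thus $|E(H)|=rF$, and $H$ satisfies (ii).

By part 2 of the construction, $H$ has at most $q$ vertices above each base vertex in layer $0$. In a later layer, every vertex of $H$ has an entering arc, and every base vertex has $q$ entering arcs. By (ii) and induction, $H$ has at most $q^{i+1}\le L$ vertices above each base vertex in layer $i$. Hence $H$ is thin. The gate of every vertex of $H$ must have been increased, so

$$\|w\|_1\ge|V(H)|\ge rF-N\ge\big(q(r-1)-1\big)N.$$

The final bound also holds if $\|w\|_1\ge qrN$. By the choice of $r$, it exceeds $(q-\varepsilon)(r+1)N$.

A $(q-\varepsilon)$-approximation algorithm would thus let us accept every YES-instance and reject every NO-instance with probability at least $1/2$. This gives $\mathcal{NP}\subseteq\mathrm{co}\mathcal{RP}$ and hence $\mathcal{NP}=\mathcal{ZPP}$. □

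The same proof applies to *directed fixed-cost flow*, also called single-pair capacitated network design. Here one buys a cheapest set of arcs that supports an $s$-$t$-flow of a given integral value. For capacities in $[q]$, a $q$-approximation is immediate: divide each cost by the capacity, and buy the support of an integral min cost flow.

**Corollary 3.9.** *Let $q\ge2$ and $\varepsilon>0$ be fixed. Unless $\mathcal{NP}=\mathcal{ZPP}$, directed fixed-cost flow with capacities in $\{1,q\}$ and costs in $\{0,1\}$ has no polynomial-time $(q-\varepsilon)$-approximation.*

*Proof.* Multiply all capacities of the above network by $q$. Give the gates capacity $q$ and cost $1$, give all other arcs cost $0$, and require a flow of value $F$. Both parts of the analysis carry over. □

### 3.3 Integral Inverse LPs with a TU Matrix

For general TU matrices, no factor depending only on $q$ can be achieved unless $\mathcal P=\mathcal{NP}$. A single parity conflict can force linearly many modifications of linear size.

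**Theorem 3.10.** *For every $\varepsilon>0$, it is $\mathcal{NP}$-hard to approximate the integral inverse LP within $n^{2-\varepsilon}$, even if $d$ is half-integral, $Y=\{y\in[-1,1]^n:Ay\ge0\}$ for a TU matrix $A$, and $y^0=0$ is a vertex of $Y$.*

*Proof.* Given $m$ triples of elements, it is $\mathcal{NP}$-complete to decide whether the elements have a 2-coloring without a monochromatic triple [Lov73]. Write each triple as $(i_0,i_1,i_2,i_3)$ with $i_3=i_2$. Let $k$ be a positive integer.

We build a digraph with a root, a node $z_i$ for each element $i$, and a separate *chain* $p_0\to p_1\to\dots\to p_{4k+3}$ for each triple. The root has an arc to every $z_i$ and to the first node of every chain. These arcs and the chains form a spanning tree. For each triple and each $t\in\{0,1,2,3\}$, add the *coordinate arcs*

$$(z_{i_t},p_t)\ \text{ with weight } t/2,\qquad (p_t,p_{4j+t})\ \text{ with weight } j\quad(j\in[k]).$$

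There are $n=4(k+1)m$ coordinate arcs, and their weights form $d$. They constitute a forest, since they form an acyclic digraph in which at most one arc enters each node.

Take the network matrix whose rows are the tree arcs and whose columns are the coordinate arcs. It is TU [Sch86, Section 19.3]. Its transpose maps the differences of a potential on the tree arcs to its differences on the coordinate arcs. This map is onto because the coordinate arcs form a forest. Obtain $A$ by appending the negatives of the rows of arcs leaving the root. Then $A$ is TU and has rank $n$, so $0$ is a vertex of $Y$.

The origin is optimal if and only if $d+w$ lies in the cone generated by the rows of $A$. This means that there is a potential $\pi$, non-decreasing along every chain, with

$$\pi(v)-\pi(u)=d_{uv}+w_{uv}\quad\text{for all coordinate arcs }(u,v). \tag{3}$$

Suppose that $x$ is a coloring by $\{0,1\}$ without a monochromatic triple. Set $\pi(z_i)=x_i/2$. In each chain, set $\pi(p_0)=x_{i_0}/2$. For $t=0,1,2$, let $\pi(p_{t+1})-\pi(p_t)$ be $1/2$ if $x_{i_t}=x_{i_{t+1}}$, and $0$ otherwise. Finally, set $\pi(p_{4j+t})=\pi(p_t)+j$.

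At most two of the first three steps are positive, so $\pi(p_3)\le\pi(p_0)+1$. Thus $\pi$ is non-decreasing along the chain. By induction, $2\pi(p_t)\equiv x_{i_t}+t\pmod2$, so (3) defines an integral $w$. It vanishes on the arcs $(p_t,p_{4j+t})$. On the arcs $(z_{i_t},p_t)$, it has absolute value at most $2$, as both $\pi(p_t)$ and $\pi(z_{i_t})+t/2$ lie in $[0,2]$. Hence $\mathrm{OPT}\le8m$.

Now suppose that every coloring has a monochromatic triple. Let $w$ be integral and feasible, with potential $\pi$. Replacing $\pi$ by $\lfloor2\pi\rfloor/2$ preserves the order along the chains and all half-integral differences. We may thus assume that $\pi$ is half-integral.

Color each element $i$ by $2\pi(z_i)\bmod2$, and consider the chain of a triple that is monochromatic in color $x$. By (3), $2\pi(p_\ell)\equiv x+\ell\pmod 2$ for all $\ell$. Hence $\pi$ grows by at least $1/2$ in every step of the chain. The arc $(p_t,p_{4j+t})$ then has potential difference at least $2j$ and modification at least $j$. Summing gives $\mathrm{OPT}\ge2k(k+1)$.

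The ratio of the two bounds is $k(k+1)/(4m)\ge n^2/(128m^3)$. For $k=(128m^3)^{\lceil1/\varepsilon\rceil}$, the construction has polynomial size and the ratio exceeds $n^{2-\varepsilon}$. □

The construction also gives an unconditional example. For the single tuple $(1,1,1,1)$, the potential with $\pi(z_1)=0$ and $\pi(p_{4j+t})=j$ yields a continuous solution of value $3$. The integral optimum is at least $2k(k+1)=n(n-4)/8$. The additive loss of $n^2$ in the proof of Proposition 2.3 is therefore optimal up to a constant factor.

## 4 Conclusion

Among the five problems that Ley and Merkert solve in polynomial time for integral original weights, only the spanning tree problem remains tractable for half-integral weights, under the stated complexity assumptions. For assignment, shortest path and min cut, the best possible approximation factor equals the denominator of the weights. For general TU matrices, the best possible exponent of $n$ is two.

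The min cut reduction is randomized and uses directed graphs. We do not know whether it can be derandomized, or whether the threshold is also $q$ in undirected graphs. It would also be interesting to characterize the TU matrices for which the integral inverse problem is polynomial for all rational weights.
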